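# Exponential Depth for Non-Commutative Holographic Binding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Holographic Reduced Representations (GHRR) encode an ordered structure by multiplying random $m\times m$ unitary blocks. They are useful only as long as different products remain quasi-orthogonal. Existing random matrix estimates give this for products of at most about $m$ factors. We prove that, for Haar distributed blocks, it persists up to $\exp(m^\gamma)$ factors. For every $\varepsilon>0$ there is $\gamma>0$ such that any two distinct words of this length have similarity at most $m^{-1+\varepsilon}$ with overwhelming probability, provided that neither repeats a subword more than $m^\gamma$ times in a row. The similarity bound is optimal up to $\varepsilon$, and the statement fails at length $\exp(O(m^2))$. It follows that blocks of polylogarithmic size encode all such sequences in nearly optimal total dimension, and that nested dictionaries can be decoded with no dimension penalty for depth. The proof is an induction on length scales in which small perturbations of the same matrices supply new randomness at each scale.

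**Impact Statement.** Block size determines the cost of non-commutative binding. This work shows that it needs to grow only polylogarithmically with the depth of the encoded structure. The underlying theorem extends asymptotic freeness of Haar unitary matrices to words far longer than the dimension.

## I. Introduction

Hyperdimensional computing represents symbols by random vectors and builds data structures by binding and bundling them [1], [2]. When binding is commutative, the sequences $xy$ and $yx$ receive the same code. Yeung et al. [3] address this with GHRR, in which each coordinate is an $m\times m$ unitary matrix and binding is matrix multiplication.

Their quasi-orthogonality proofs cover independent symbols and a single binding. Their experiments concern something harder: nested dictionaries, in which a few keys are reused at every level. They observe that larger blocks sustain accurate decoding to greater depth, while binding becomes more expensive by a factor $m$. This leaves the central design question open: *how much depth does a block of size $m$ buy?*

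The difficulty is the reuse of randomness. Two keys contain only $2m^2$ real parameters per block, and a long product uses each of them many times. Expansions in $1/m$ and concentration of measure both lose control when the number of factors exceeds $m$. Sufficiently long products can also collapse to nearly the identity for every choice of keys [4].

We show that, for words without long periodic runs, the answer is exponential in a power of $m$. Our contributions are as follows.

1. We prove quasi-orthogonality, at nearly optimal precision, for every pair of such words of length up to $\exp(m^\gamma)$ (Theorem 1, proved in Sections IV and V).
2. We deduce that GHRR encodes all such sequences of length $L$ in total dimension $L(\log L)^{O(1)}$, against a lower bound of order $L$ (Corollary 2).
3. We show that a nested dictionary with $N$ leaves can be decoded in total dimension $O(N\log N)$ at any depth in this range (Corollary 3).
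4. We show that no implementation of GHRR satisfies the theorem at length $\exp(Cm^2)$ (Proposition 4).

## II. Background

### A. Generalized Holographic Reduced Representations

A base hypervector is a list of $D$ matrices in $\mathrm U(m)$, so its total dimension is $Dm^2$. Binding ($*$) and bundling ($+$) are blockwise multiplication and addition. With $\tau=\frac1m\operatorname{tr}$, the similarity of $[A_j]$ and $[B_j]$ is
$$\delta([A_j],[B_j])=\frac1D\sum_{j=1}^D\operatorname{Re}\tau(A_jB_j^*).$$
We take all blocks of all symbols $x_1,\dots,x_d$ to be independent and Haar distributed. This is the varying-$\mathbf Q$ variant of [3] with Haar distributed $\mathbf Q$.

A *word* is a reduced word in the free group on these symbols, with inverse letters representing unbinding. We write $|w|$ for its length and $\mathbf H_w$ for its hypervector. We also write $w$ for its value in a single block. A word is *$k$-power-free* if it has no subword $z^k$ with $z$ nonempty. A uniformly random sequence of length $L$ over at least two letters is $k$-power-free except with probability at most $4L2^{-k}$.

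### B. Words in Random Unitary Matrices

For a fixed word $w\ne1$, Voiculescu's theorem gives $\tau(w)\to0$ as $m\to\infty$ [5]. Magee and Puder [6] describe the full expansion of $\mathbb E\,\tau(w)$. Quantitative results allow $|w|$ to grow as a small power of $m$; see [7], [8] and the recent Gaussian approximations of Davis [9]. To our knowledge, no earlier estimate covers a general class of individual words of superpolynomial length.

In the opposite direction, Thom [4] constructed *almost laws*, which are nontrivial words uniformly close to the identity on $\mathrm U(m)$. Chen [10] recently showed that they can have the form $u^{-1}v$ with $u,v$ free of inverse letters. Thus no fixed block size distinguishes all sequences.

### C. Standard Inequalities

We use four known tools.

* **Concentration** [11]. If a real function $F$ on $\mathrm U(m)^d$ is $\lambda$-Lipschitz for the $\ell^2$ sum of the Frobenius norms, then $\mathbb P(|F-\mathbb EF|>u)\le2e^{-c_0mu^2/\lambda^2}$, with $c_0>0$ absolute.
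* **Matrix martingales.** Let $dM=\sum_\alpha F_\alpha\,dB_\alpha$, with $M_0=0$, independent Brownian motions $B_\alpha$, and adapted $N\times N'$ coefficients. The probability that $\|M_t\|>u$ while $\int_0^t\max(\|\sum F_\alpha F_\alpha^*\|,\|\sum F_\alpha^*F_\alpha\|)\le v$ is at most $(N+N')e^{-u^2/2v}$. For constant coefficients this is the Gaussian series bound in [12]. In general, pass to the Hermitian dilation. By Itô's formula, $\operatorname{tr}e^{\lambda M_t}\exp(-\frac{\lambda^2}2\int_0^t\|\sum F_\alpha^2\|)$ is then a supermartingale, which gives the bound.
* **Cotlar–Stein** [13]. Self-adjoint operators satisfy $\|\sum_\alpha F_\alpha\|\le\max_\alpha\sum_\beta\|F_\alpha F_\beta\|^{1/2}$.
* **Lieb–Thirring** [14]. Positive semidefinite operators satisfy $\operatorname{Tr}(AB)^\nu\le\operatorname{Tr}(A^\nu B^\nu)$ for integers $\nu\ge1$.

## III. Overview of the Results

**Theorem 1.** *For every $\varepsilon>0$ there are $\gamma>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $d$ be arbitrary, and let $u\ne v$ be $k$-power-free words with*
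$$k\le m^\gamma,\qquad |u|,|v|\le\exp(m^\gamma).$$
*For independent Haar matrices in $\mathrm U(m)$,*
$$\mathbb P\big(|\tau(u^{-1}v)|>m^{-1+\varepsilon}\big)\le\exp(-m^{2\gamma}).$$

The exponent $-1$ cannot be improved, since the normalized trace of a single Haar matrix has order $1/m$. In the two corollaries, $\gamma$ is the exponent for $\varepsilon=1/2$ and $m$ is sufficiently large.

**Corollary 2.** *Fix $\xi\in(0,1)$. Suppose that $m\ge m_0(\xi)$, $m^\gamma\ge\max(k,\log L)$ and $D\ge C\xi^{-2}L\log(2d)$. With probability at least $1-2^{-L}$, all pairs of distinct $k$-power-free words of length at most $L$ satisfy $|\delta(\mathbf H_u,\mathbf H_v)|\le\xi$.*

*Proof.* Each similarity is an average of $D$ independent variables in $[-1,1]$. By Theorem 1 their mean has modulus at most $\xi/2$. Apply Hoeffding's inequality and a union bound over at most $(2d+1)^{2L}$ pairs. ∎

For fixed $\xi,d$ and $k=O(\log L)$, the total dimension is $L(\log L)^{O(1)}$. There are exponentially many cube-free binary sequences [15]. By sphere packing, any quasi-orthogonal code for them needs dimension $\Omega(L)$, whether or not it comes from a binding operation.

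**Corollary 3.** *Let $u_1,\dots,u_N$ be distinct key paths satisfying the hypotheses of Theorem 1, and let $\mathbf V_1,\dots,\mathbf V_N$ be further independent base hypervectors. Form the nested dictionary $\mathbf S=\sum_l\mathbf H_{u_l}*\mathbf V_l$. Let $0<\zeta<1/2$ and $Dm^2\ge CN\log(N/\zeta)$. With probability at least $1-\zeta-e^{-m^\gamma}$, for every $i$ the value most similar to $\mathbf H_{u_i}^{-1}*\mathbf S$ is $\mathbf V_i$.*

*Proof.* In $\delta(\mathbf H_{u_i}^{-1}*\mathbf S,\mathbf V_j)$, the term $l=j$ equals $\delta(\mathbf H_{u_j},\mathbf H_{u_i})$. Condition on the keys and on $\mathbf V_j$. The remaining terms form $1/D$ times a sum of $(N-1)D$ independent centered variables, each sub-Gaussian with variance proxy $O(m^{-2})$. They exceed $1/4$ in modulus with probability at most $2e^{-\Omega(Dm^2/N)}$.

For $i\neq j$, the term $l=j$ can exceed $1/4$ only if at least $D/8$ blocks have similarity above $1/8$. This has probability at most $2^D\exp(-Dm^{2\gamma}/8)$. Take a union bound over $N^2\le(Dm^2)^2$ pairs. Correct values then score at least $3/4$ and incorrect values at most $1/2$. ∎

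The converse adapts Thom's commutator construction [4] so that it avoids repetitions.

**Proposition 4.** *For each $m$ there is a nontrivial cube-free word $w$, over some finite alphabet, with $|w|\le\exp(Cm^2)$ and $\|w-1\|\le2^{-m}$ under every substitution from $\mathrm U(m)$.*

*Proof.* Put $\{u,v\}=u\,zvz^{-1}u^{-1}zv^{-1}z^{-1}$, where $z$ is a new letter. Each of $z,z^{-1}$ occurs only twice, so this operation preserves being nontrivial and cube-free. It also satisfies $\|\{u,v\}-1\|\le2\|u-1\|\|v-1\|$.

Cover $\mathrm U(m)$ by $N=e^{O(m^2)}$ sets of diameter at most $1/4$. Among $N+1$ letters, some pair then has $\|x_i^{-1}x_j-1\|\le1/4$. Apply $u\mapsto\{u,u\}$ a total of $h$ times to each word $x_i^{-1}x_j$ with $i<j$. One of the results is within $2^{-2^h}$ of the identity.

Combine all the results along a binary tree of depth $b=\lceil2\log_2N\rceil$. Each level multiplies the smallest distance by at most $4$. Take the least $h$ with $2^h\ge2b+m$. The final word has length at most $4^{h+b+1}=e^{O(m^2)}$. ∎

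## IV. A Multiscale Framework

Perturbing the keys by about $\ell^{-1/2}$ should randomize a word of length $\ell$ and leave much shorter words almost unchanged. We use this to compare the loop equation of a long word with those of its parts. Loop equations are a standard tool for Haar matrices [16]. For long words they have too many terms to bound individually, so we group the terms into covariance operators and control those operators in the same induction.

### A. Derivatives of Words

Let $\mathcal M$ be the space of $m\times m$ matrices with inner product $\langle Y,Z\rangle=\tau(Y^*Z)$ and norm $\|\cdot\|_2$. We write $\|\cdot\|$ for operator norms, and $|Y\rangle\langle Z|$ for rank-one operators on $\mathcal M$. For linear maps between matrix spaces, $\operatorname{Tr}$ and $\|\cdot\|_{\rm HS}$ are unnormalized, while
$$\|W\|_{(q)}=\big(m^{-2}\operatorname{Tr}|W|^q\big)^{1/q}.$$

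Let $X=(X_1,\dots,X_d)$ consist of independent copies of $m^{-1}\sum_\alpha\xi_\alpha Y_\alpha$. Here the $\xi_\alpha$ are standard Gaussians and the $Y_\alpha$ form an orthonormal basis of the traceless Hermitian matrices. Thus $\mathbb E\,X_jZX_j=\tau(Z)1-m^{-2}Z$. For a function $F$ of $\omega\in\mathrm U(m)^d$, set
$$\partial_XF(\omega)=\tfrac{d}{d\sigma}\Big|_{\sigma=0}F(e^{i\sigma X}\omega),\qquad\Delta=\mathbb E_X\partial_X^2,\qquad P_t=e^{t\Delta}.$$
We write $\|\cdot\|_X$ for the root mean square over $X$ of the norm in use.

The Casimir operator $\Delta$ commutes with every $\partial_X$, and its Brownian motion preserves Haar measure. For Hilbert space valued $F$, commutation gives the Poincaré inequality
$$P_t\|F\|^2-\|P_tF\|^2\le2t\,P_t\|\partial_XF\|_X^2.\tag{1}$$
If $\Delta F=-\lambda F+R$, then
$$P_tF=e^{-t\lambda}F+\int_0^te^{-(t-u)\lambda}P_uR\,du.\tag{2}$$

For a word $w$, define the traceless Hermitian matrix $G_w$ by $\partial_Xw=iG_ww$. Let $T_w$ be the complex linear extension of $X\mapsto G_w$, and put
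$$R_w=\Delta w+|w|w.$$

Words are vertices of the Cayley tree, whose edges are the pairs $(p,px_j)$. For an oriented segment $I=[p,q]$, put $G_I=G_q-G_p$, and define $T_I$ likewise. Its label is $p^{-1}q$, and we identify a word $a$ with the segment $[1,a]$. We have $G_{gI}=gG_Ig^{-1}$. The edge $(p,px_j)$ has $G=pX_jp^{-1}$.

Define the self-adjoint *covariance operator* $\mathcal C_{I,J}(Z)=\mathbb E_X\,G_IZG_J$. Let $n_{I,J}(g)$ be the number of edges shared by $I$ and $gJ$, with a minus sign if the directions disagree. Summing over pairs of edges gives
$$\mathcal C_{I,J}=\sum_gn_{I,J}(g)\big(|g\rangle\langle g|-m^{-2}\mathrm{Id}\big).\tag{3}$$
Every $g$ that contributes has the form $pq^{-1}$ with $p\in I$ and $q\in J$.

We record two identities. Differentiating a word twice gives the loop equation
$$R_w=m^{-2}|w|w-2\sum_{e<e'}\mathcal C_{e,e'}(1)\,w,\tag{4}$$
where $e,e'$ run over the edges of $[1,w]$ in order. The product rule for $\Delta(a^{-1}b)$ gives
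$$2\mathbb E_XG_aG_b=(|a|+|b|-|a^{-1}b|)1+aR_{a^{-1}b}b^{-1}-aR_a^*-R_bb^{-1}.\tag{5}$$

### B. The Inductive Properties

Fix an integer $\nu\ge\max(3,1/\varepsilon)$. For a small $\kappa>0$, put
$$K=m^\kappa,\quad L=e^{K^{1/3}},\quad\rho=K^{-70},\quad\Lambda=\rho^{-2\nu},\quad\theta=\Lambda^{-6},$$
$$\eta=m^{-1+1/\nu},\qquad\varphi=m^{-1+3/(4\nu)}.$$
The implied constant in $m^{O(\kappa)}$ depends only on $\nu$. We choose $\kappa$ so that each of the finitely many factors written this way is at most $m^{1/(100\nu)}$, and then take $m$ large. Unused letters can be discarded, so we assume $d\le L$.

From now on, *power-free* means $\lfloor K\rfloor$-power-free. A segment is power-free if its label is. Let $\mathcal W(r,\ell)$ be the set of nontrivial words of length at most $\ell$ that are concatenations of at most $r$ power-free *pieces*. Free reduction and passage to subwords do not increase the number of pieces.

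Call $g$ a *main word* of $(I,J)$ if $|n_{I,J}(g)|\ge\theta(|I|+|J|)$, and put
$$\mathcal E_{I,J}=\mathcal C_{I,J}-\sum_{g\ \rm main}n_{I,J}(g)|g\rangle\langle g|.$$
Let $V_{p,q}(Z)=pZq^{-1}$. Translating $(I,J)$ to $(pI,qJ)$ conjugates both $\mathcal C$ and $\mathcal E$ by $V_{p,q}$. A superscript $\circ$ means that the segments have been translated to start at $1$.

The properties at length $n$ are:

1. $|\tau(w)|\le\eta$ and $\|R_w\|_2\le\eta|w|$ for $w\in\mathcal W(3,n)$.
2. $\|\mathcal E_{I,J}\|\le2\theta(|I|+|J|)$ for power-free $I,J$ with $|I|+|J|\le n$.
3. $\|T_a\|_{(4\nu)}\le\Lambda|a|^{1/2}$ for power-free $a$ with $|a|\le n/2$.

Property 1 makes words approximate eigenfunctions of $\Delta$. Property 2 says that large covariances come only from long common subwords. Property 3 says that the derivative of a word is spread over many directions.

**Proposition 5.** *Each nontrivial word of length at most $\Lambda^2$ satisfies $|\tau(w)|\le\varphi$ except with probability $e^{-K}$. At $n=\lfloor\Lambda^2\rfloor$, each instance of Properties 1–3 fails with probability at most $Le^{-K}$.*

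*Proof.* We may take $w$ cyclically reduced. For $e<e'$, equation (3) shows that $\tau(\mathcal C_{e,e'}(1)w)$ is zero or
$$\pm\big(\tau(g^{-1})\tau(gw)-m^{-2}\tau(w)\big).\tag{6}$$
Here $g^{-1}$ and $gw$ are conjugate to two complementary arcs of the cyclic word, cut at endpoints of $e$ and $e'$. Both arcs are nonempty because $w$ is cyclically reduced.

The function $\tau(w)$ is $|w|m^{-1/2}$-Lipschitz, so its variance is $O(|w|^2/m^2)$. Let $\mu_j$ be the largest $|\mathbb E\tau(w)|$ over $1\le|w|\le j$. Since $\mathbb E\Delta\tau(w)=0$, equations (4) and (6) give $\mu_j\le j(\mu_{j-1}^2+Cj^2/m^2)$, with $\mu_0=0$. Hence $\mu_j=O(j^3/m^2)$ for $j\le\Lambda^2$, and concentration proves the first claim.

Property 1 now follows from (3) and (4). Since $\theta n\le1$, every word in (3) is main, so $\|\mathcal E_{I,J}\|\le|I||J|/m^2$. Finally, $\|T_a\|_{(4\nu)}\le|a|\le\Lambda|a|^{1/2}$. ∎

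**Proposition 6.** *Let $\lfloor\Lambda^2\rfloor\le n\le L$ and $\pi\ge e^{-K}$. Suppose that each instance of Properties 1–3 at length $n$ fails with probability at most $\pi$. Then each instance at length $2n$ fails with probability at most $L^C\pi$, where $C$ depends only on $\nu$ and $\kappa$.*

*Proof of Theorem 1 from Proposition 6.* After at most $\log_2L$ doublings, the failure probability is at most $\exp(O(K^{2/3})-K)\le e^{-K/2}$. Take $\gamma=\kappa/4$ and apply Property 1 to $u^{-1}v\in\mathcal W(2,L)$. ∎

The rest of Sections IV and V proves Proposition 6, and its hypothesis is in force throughout.

We write $F\prec A$ if $\mathbb P(\|F\|>A)\le L^C\pi$, where the probability includes any auxiliary Gaussian directions. Error terms $O(A)$ in identities between random quantities have the same meaning, up to a constant factor. The exponent $C$ never depends on $m$, $n$ or the words. We may therefore take unions of $L^{O(1)}$ exceptional events.

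We also use an **averaging rule**: if $F\prec A$, then any conditional mean or root mean square of $\|F\|$ is $\prec2A$. This follows from Markov's inequality applied to the exceptional part. Indeed, all our functions are bounded by $L^{O(1)}$ times a polynomial in the Gaussian directions, and all our thresholds are at least $L^{-O(1)}$. The rule covers $\mathbb E_X$, $P_t$ and averages over time.

### C. Two Combinatorial Facts

**Proposition 7.** *Let $I,J$ be power-free with $s=|I|+|J|\le2L$. They have $m^{O(\kappa)}$ main words, and $\sum_gn_{I,J}(g)^2\le K^2s^2/4$. If $c$ is power-free and $g\ne1$, then $n_{c,c}(g)\le(1-1/K)|c|$.*

*Proof.* Suppose a word of length $h$ occurs in a power-free word at two positions $j\ge1$ apart. This produces a subword of length $h+j$ with period $j$, so $h<(K-1)j$. The last claim follows by taking $h=n_{c,c}(g)>0$ and noting that $j\le|c|-h$.

An overlap of length at least $h$ contains one of $O(s/h)$ fixed subsegments of $J$ of length $\lceil h/2\rceil$. The label of that subsegment, or its inverse, occurs $O(Ks/h)$ times in $I$, and the occurrence determines $g$. Hence $O(Ks^2/h^2)$ words have $|n_{I,J}(g)|\ge h$. Taking $h=\theta s$ gives the first claim, and summing over dyadic $h$ gives the second. ∎

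Let $I$ precede $J$ in $[1,w]$, with starting vertices $p$ and $q$. The *arcs* of the rectangle $I\times J$ are $c=p^{-1}q$ and $c'=q^{-1}wp$. We use $c'$ only when $w$ is cyclically reduced, in which case $|c'|=|w|-|c|$. The *size* of the rectangle is $s=|I|+|J|$. Call the rectangle *separated* if $s\le\rho\min(|c|,|w|-|c|)$.

**Proposition 8.** *For $w\in\mathcal W(5,2L)$, the pairs $e<e'$ can be partitioned into rectangles with power-free sides and total size at most $K|w|/\rho$. Each rectangle is separated or consists of a single pair.*

*Proof.* We use a Whitney decomposition. Number the edges $1,\dots,|w|$. Call a dyadic square of side $h$ good if all its index pairs $(i,j)$ satisfy $\min(j-i,|w|-j+i)\ge2h/\rho$. Take the maximal good squares and the remaining single pairs.

Each selected square of side $h$ lies within $O(h/\rho)$ of the diagonal or of the corner $(1,|w|)$. There are $O(|w|/(\rho h))$ of these, so the total size is $O(|w|\rho^{-1}\log L)$. Subdividing at the boundaries of the pieces preserves separation and costs a constant factor. ∎

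### D. Smoothness and Spread of Words

We write $\partial^j$ for $j$ successive derivatives along directions chosen, with repetition allowed, from independent copies of $X$.

**Proposition 9.** *Let $w\in\mathcal W(6,2n)$, and let $I,J$ be power-free with $s=|I|+|J|\le2n$.*

*(a) $\sup_{\|B\|_2\le1}\|\tau(G_wB)\|_X\prec m^{-1+1/(2\nu)+O(\kappa)}|w|^{1/2}$.*

*(b) $\|\mathcal C_{I,J}\|_{\rm HS}=O(\Lambda^2s)$ and $\|\mathcal E_{I,J}\|_{\rm HS}\prec m^{O(\kappa)}s$. If $s\le n$, then $\|\mathcal C_{I,J}\|\prec s$ and $\|T_I\|_{(2)}^2\prec2s$.*

*(c) $\|\partial^jw\|\prec K^{2j-1}|w|^{j/2}$ for each fixed $j\ge1$.*

*Proof.* (a) Cut $w$ into $O(1)$ words covered by Property 3. This gives $\|T_w\|_{(4\nu)}=O(\Lambda|w|^{1/2})$. Now use $\|T_w\|\le m^{1/(2\nu)}\|T_w\|_{(4\nu)}$ and $\|\tau(G_wB)\|_X\le m^{-1}\|T_w\|\|B\|_2$.

(b) Let primes denote evaluation at an independent copy of $X$. By Cauchy–Schwarz,
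$$\|\mathcal C_{I,J}\|_{\rm HS}^2=m^2\,\mathbb E\langle G_I,G_I'\rangle\langle G_J,G_J'\rangle\le\|T_I\|_{(4)}^2\|T_J\|_{(4)}^2.$$
This proves the first bound, and Proposition 7 gives the second.

For power-free $a$ with $|a|\le n$, Property 1 gives $\|R_a\|\prec\sqrt m\,\eta|a|\le m^{-1/6}|a|$. By (5), $\|\mathbb E_XG_a^2\|\prec2|a|$. The remaining bounds follow from $\|\mathcal C_{I,J}\|^2\le\|\mathbb E_XG_I^2\|\|\mathbb E_XG_J^2\|$ and $\|T_I\|_{(2)}^2=\mathbb E_X\tau(G_I^2)$.

(c) For $j=1$, apply the Gaussian series bound with $\|\mathbb E_XG_w^2\|=O(|w|)$. For $j\ge2$, bisect $w$ repeatedly and apply the product rule. Terms with all derivatives on one letter contribute $\prec K^j|w|$.

Group the other terms by the subword $z$ at whose bisection the derivatives first split. By induction on $j$, that group is $O(K^{2j-2}|z|^{j/2})$. The claim follows because $\sum_z|z|^{j/2}=O(|w|^{j/2}\log L)$. ∎

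Singular value decomposition turns (a) into a bound that holds simultaneously for all operators $M$ on $\mathcal M$:
$$\|M\partial_Xw\|_X\prec m^{-1+1/(2\nu)+O(\kappa)}|w|^{1/2}\|M\|_{\rm HS}.\tag{7}$$
A product of two unit vectors of $\mathcal M$ has $\|\cdot\|_2$ norm at most $\sqrt m$. Hence, for power-free $a,b$ with $\ell=|a|+|b|\le2n$, part (a) also gives
$$\sup_{\|Y\|_2=\|Y'\|_2=1}\|\langle Y,(\partial_XV_{a,b})Y'\rangle\|_X\prec m^{-1/4}\ell^{1/2}.\tag{8}$$

### E. Separating Slow and Fast Functions

Call a function $F$ *$s$-regular* if $\partial^jF\prec m^{C_0}(K^3\sqrt s)^j$ for each fixed $j\ge0$, with $C_0$ independent of $j$. All norms below are within a factor $m^{O(1)}$ of a Euclidean norm, so the choice of norm does not affect regularity. Seminorms and bilinear maps are bounded by $m^{O(1)}$, and the thresholds $A$ are at least $m^{-O(1)}$.

Regularity is preserved by bounded products and by $P_t$. By Proposition 9(c), words in $\mathcal W(6,s)$ are $s$-regular for $s\le2n$. By the averaging rule and Proposition 7, so are $T_I^\circ/\sqrt s$, $\mathcal C_{I,J}^\circ/s$ and $\mathcal E_{I,J}^\circ/s$, for power-free segments with $|I|+|J|\le s$.

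**Proposition 10.** *(a) If $F$ is $s$-regular and $F\prec A$ in some seminorm, then $\partial^jF\prec A(K^5\sqrt s)^j$ in that seminorm for each fixed $j$.*

*(b) Let $F$ be scalar valued, $\mathcal M$ valued with norm $\|\cdot\|_2$, or operator valued with the operator norm. If $P_tF\prec A$ and $\|\partial_XF\|_X\prec B$, then $F\prec A+K\sqrt t\,B$.*

*Proof.* (a) Polynomial interpolation and Taylor's formula give, for smooth $\psi$ on $[0,h]$,
$$\|\psi'(0)\|\le C_r\Big(h^{-1}\max_{0\le i\le r}\|\psi(ih/r)\|+h^{r-2}\int_0^h\|\psi^{(r)}\|\Big).$$
Apply this to $\psi(\sigma)=(\partial^jF)(e^{i\sigma X}\omega)$ with $h^{-1}=K^4\sqrt s$. For each $\sigma$, the evaluation point is Haar distributed and independent of the directions. The second term is $O(m^{C_0}K^{-r}(K^4\sqrt s)^{j+1})$, which is negligible for a large fixed $r$. Induction on $j$ proves the claim.

(b) Let $\omega_u$ be the Brownian motion started from Haar measure. The martingale $P_{t-u}F(\omega_u)$ runs from $P_tF(\omega_0)$ to $F(\omega_t)$. Its variance parameter is at most
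$$2\int_0^tP_{t-u}\|\partial_XF\|_X^2(\omega_u)\,du\prec8tB^2.$$
Apply the matrix martingale inequality, treating vectors as columns. ∎

The next proposition lets us treat a slowly varying function $M$ as a constant, although it depends on the same matrices as a rapidly varying function $f$.

**Proposition 11.** *Let $\mathcal B$ be a fixed bilinear map. Let $M\prec1$ be $s$-regular and let $f$ be $S$-regular, where $s\le S$ and $t\sqrt{sS}\le K^{-14}$. Suppose that*
$$\sup_{\|M_0\|\le1}\|\mathcal B(M_0,P_tf)\|\prec A.$$

*(a) Then $P_t\mathcal B(M,f)\prec2A$.*

*(b) Suppose also that $\mathcal B$ takes values as in Proposition 10(b) and that $\sup_{\|M_0\|\le1}\|\mathcal B(M_0,\partial_Xf)\|_X\prec A/\sqrt t$. Then $\mathcal B(M,f)\prec K^2A$.*

*Proof.* (a) Consider $\mathcal B(M(\omega_1),f(\omega_2))$ as a function of two points. The operator $\mathcal D=\mathbb E_X\partial_X^{(1)}\partial_X^{(2)}$ commutes with the two Laplacians. For $0\le\lambda\le1$, the operator $\Delta_1+\Delta_2+2\lambda\mathcal D$ generates two Brownian motions with correlation $\lambda$. At $\lambda=1$ they coincide when started together.

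Taylor expansion in $\lambda$ therefore gives
$$P_t\mathcal B(M,f)=\sum_{j<r}\frac{(2t)^j}{j!}\,\mathbb E\,\mathcal B(\partial^jP_tM,\partial^jP_tf)+\text{remainder},$$
where both factors are differentiated along the same $j$ independent directions, and $\mathbb E$ averages over them. The remainder is an average of $\frac{(2t)^r}{r!}\mathcal B(\partial^rM(\omega_1),\partial^rf(\omega_2))$ over pairs with Haar marginals.

Apply Proposition 10(a) to $P_tM$, and to $P_tf$ in the seminorm of the hypothesis. For $j\ge1$, the $j$th term is $O(A(tK^{10}\sqrt{sS})^j)=O(AK^{-4j})$. By regularity, the remainder is negligible for a large fixed $r$.

(b) Put $M_j=\partial^jM/(K^5\sqrt s)^j$, with independent directions, and $F_j=\mathcal B(M_j,f)$. Each $M_j$ is $s$-regular and $\prec1$, so (a) gives $P_tF_j\prec2A$. Moreover,
$$\partial_XF_j=K^5\sqrt s\,F_{j+1}+\mathcal B(M_j,\partial_Xf).$$
Since $\sqrt{ts}\le K^{-7}$, Proposition 10(b) turns a bound $F_{j+1}\prec A'$ into $F_j\prec2KA+2A'/K$. Start from $F_r\prec m^{O(1)}$ at a large fixed $r$ and descend to $j=0$. ∎

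When there are two slow factors, we apply this proposition to their tensor product with the projective norm. Its hypotheses then need to be checked only on pairs of constant factors of norm at most one.

## V. Doubling the Length

### A. Traces

A *heat bound* for a word $w$ is a number $y\ge1/m$ such that $\|P_tw\|_2\prec y$ for each $t\ge K/|w|$. The number $1$ is always a heat bound. We first pass from traces to heat bounds, and then pass back with a quadratic gain.

**Proposition 12.** *Let $r\le5$, $\ell\le2n$ and $x\ge\varphi$. If $\tau(w)\prec x$ throughout $\mathcal W(r,\ell)$, then each word $w$ in this class has $\|R_w\|_2\prec m^{O(\kappa)}x|w|$ and heat bound $m^{O(\kappa)}x$.*

*Proof.* Let $y$ be a heat bound for the whole class. Group (4) according to Proposition 8. A single pair contributes $O(x)$ by (3). For a separated rectangle,
$$\mathcal C_{I,J}(1)=\sum_{g\ \rm main}n_{I,J}(g)\tau(g^{-1})g+\mathcal E_{I,J}(1).$$

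Each $g^{-1}$ here is conjugate to a nonempty subword of $w$, so its trace is $\prec x$. Distinct main words are almost orthogonal, because Property 1 gives
$$\langle pq^{-1},p'q'^{-1}\rangle=\tau\big((p^{-1}p')(q'^{-1}q)\big)\prec\eta.\tag{9}$$
By Proposition 7, the sum over main words therefore has norm $\prec Kxs$.

The last term has the same norm as $\mathcal E_{I,J}^\circ(c)$. Apply Proposition 11(b) with $M=\mathcal E_{I,J}^\circ/(2\theta s)$, $f=c$ and $t=K/|c|$. Give $M$ the norm
$$\max\big(\|M\|,\ m^{-C_1\kappa}\|M\|_{\rm HS}\big),\tag{10}$$
where $C_1=C_1(\nu)$ is large enough that $M\prec1$ by Property 2 and Proposition 9(b). By (7), we can take $A=y+\varphi$.

Summing over the rectangles gives
$$\|R_w\|_2\prec K^4\rho^{-1}(x+\theta y)|w|.$$
By (2), $K^5\rho^{-1}(x+\theta y)$ is again a heat bound. Since $K^5\rho^{-1}\theta\le1/K$, the result follows after $\lceil1/\kappa\rceil$ iterations starting from $y=1$. ∎

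**Proposition 13.** *Let $w\in\mathcal W(5,2n)$ be cyclically reduced, and let $z\ge\varphi$. Suppose that whenever the cyclic word is cut into two nonempty arcs, these have heat bounds $y,y'\le1$ with $yy'\le z$. Then $\tau(w)\prec m^{O(\kappa)}z$.*

*Proof.* Take the trace of (4) and apply Proposition 8. For a single pair that is not separated, one of the two arcs in (6) has length at most $2/\rho+2$. Its contribution is $O(\varphi)$ by Proposition 5.

A separated rectangle contributes $-2F$, where
$$F=\tau\big(\mathcal C_{I,J}^\circ(c)\,c'\big)=\tau\big(\mathcal C_{J,I}^\circ(c')\,c\big).$$
By this symmetry we may assume $|c|\le|c'|$. Put $M=\mathcal C^\circ_{I,J}/s$, which is $\prec1$ in the norm (10). There are two cases.

*Case 1: $|c|<K^{-32}|c'|$.* As in the previous proof, Proposition 11(b) gives $\|Mc\|_2\prec K^2(y+\varphi)$. The function $Mc$ is $|c|$-regular. After normalizing it, apply Proposition 11(a) with this slow function, the fast function $c'$, and $t=K/|c'|$. We obtain $P_tF\prec2K^2(y+\varphi)y's$.

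*Case 2: $|c|\ge K^{-32}|c'|$.* Take $f=c\otimes c'$ and $t=K/|c|$, so that $t\sqrt{s|c'|}\le K^{-18}$. For constant $M_0$ of norm at most one, Cauchy–Schwarz, (1) and (7) give
$$|P_t\tau(M_0(c)c')|\le\|P_tc\|_2\|P_tc'\|_2+\big(2tP_t\|M_0\partial_Xc\|_X^2\big)^{1/2}\prec yy'+\varphi.$$
This bound is uniform in $M_0$, so Proposition 11(a) gives $P_tF\prec4zs$.

Both choices of $t$ are at most $t_0=K^{34}/|w|$. By the averaging rule, $P_u\tau(R_w)\prec m^{O(\kappa)}z|w|$ for $u\ge t_0$. In (2) at time $2t_0$, the times $u<t_0$ contribute at most $L^{O(1)}e^{-K}$. Hence $P_{2t_0}\tau(w)\prec m^{O(\kappa)}z$. Propositions 9(a) and 10(b) give the same bound for $\tau(w)$. ∎

**Corollary 14.** *Property 1 holds at length $2n$, in the sense of $\prec$.*

*Proof.* Cutting a cyclic word with $r$ pieces produces two arcs with at most $r+2$ pieces in total. Proposition 12 gives the heat bound $m^{O(\kappa)}\eta$ on $\mathcal W(3,n)$. We now apply Propositions 13 and 12 three times, replacing a word by its cyclic reduction when taking its trace.

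1. In $\mathcal W(5,n)$, one arc has at most three pieces. Using the bound $1$ for the other arc, we get the heat bound $m^{O(\kappa)}\eta$ on this class.
2. In $\mathcal W(4,2n)$, the shorter arc lies in $\mathcal W(5,n)$. We again get the heat bound $m^{O(\kappa)}\eta$.
3. In $\mathcal W(3,2n)$, both arcs lie in $\mathcal W(4,2n)$. Since $m^{O(\kappa)}\eta^2\le\varphi$, we can take $z=\varphi$.

Thus $|\tau(w)|$ and $\|R_w\|_2/|w|$ are $\prec m^{O(\kappa)}\varphi\le\eta$ on $\mathcal W(3,2n)$. ∎

### B. Covariances

Let $I,J$ be power-free with $\ell=|I|+|J|\le2n$. Cut each into $m^{O(\kappa)}$ subsegments, and let $\alpha$ range over the resulting pairs. Let $\mathcal S$ be a set of $m^{O(\kappa)}$ words $pq^{-1}$, with $p\in I$ and $q\in J$, that contains the main words of $(I,J)$ and of every $\alpha$. Let $\Pi$ be the orthogonal projection of $\mathcal M$ onto $\mathcal S^\perp$.

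**Proposition 15.** *In this setting,*
$$\|\Pi\mathcal E_\alpha(1-\Pi)\|\prec m^{-1/2}\ell,$$
$$\|\mathcal E_{I,J}\|\le\max\Big(\theta\ell,\Big\|\sum_\alpha\Pi\mathcal E_\alpha\Pi\Big\|\Big)+O(m^{-1/2}\ell).$$
*In particular, $\|\mathcal E_{I,J}\|\prec9\theta\ell$.*

*Proof.* Take $g=pq^{-1}\in\mathcal S$ and subsegments $I'\subset I$, $J'\subset J$. Then $\mathcal C_{I',J'}g=\mathbb E_X[G_{I'}G_{gJ'}]g$. The segments $I$ and $gJ$ both contain $p$. Translate $p$ to $1$, and apply (5) to the four pairs of endpoints of $I'$ and $gJ'$. Every nontrivial word involved lies in $\mathcal W(2,\ell)$, so Corollary 14 gives
$$\mathcal C_{I',J'}g=n_{I',J'}(g)g+O(\eta\ell).$$

By (9) at length $2n$, the Gram matrix of $\mathcal S$ is within $m^{O(\kappa)}\eta$ of the identity. Thus, up to an error $m^{O(\kappa)}\eta\ell$, each $g\in\mathcal S$ is an eigenvector of every $\mathcal E_\alpha$ and of $\mathcal E_{I,J}$. The eigenvalues have modulus at most $\theta\ell$. Both displayed bounds follow, since $\Pi\mathcal E_{I,J}\Pi=\Pi\mathcal C_{I,J}\Pi=\sum_\alpha\Pi\mathcal E_\alpha\Pi$.

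For the last claim, cut each segment into four nearly equal parts. Property 2 then gives $\sum_\alpha\|\mathcal E_\alpha\|\prec8\theta\ell$. ∎

To recover the constant $2$, we will show that distant $\mathcal E_\alpha$ are almost orthogonal. This rests on the following mixing estimate.

**Proposition 16.** *Let $a,b$ be power-free with $1\le\ell=|a|+|b|\le2n$. Put $\hat g=a^{-1}gb$ and*
$$f_{a,b}=V_{a,b}-\sum_{n_{a,b}(g)\ge\theta\ell}|g\rangle\langle\hat g|.$$

*(a) For $4K/\ell\le t\le2K^2/\ell$, we have $\|P_tf_{a,b}\|\prec K\theta$.*

*(b) If $a=b=c$, $U=V_{c,c}$ and $t=K^2/|c|$, then in operator norm*
$$P_tU=|1\rangle\langle1|+O(K\theta),\qquad P_t(\mathcal C_{c,c}U)=|c|\,|1\rangle\langle1|+O(\theta|c|).$$

*Proof.* Write $n(g)=n_{a,b}(g)$. The geometry of two overlapping segments in a tree gives
$$|g|+|\hat g|=\begin{cases}\ell-2n(g)&\text{if }n(g)>0,\\ \ell&\text{if }n(g)<0.\end{cases}\tag{11}$$
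Both $g$ and $\hat g$ have at most two pieces.

If $K/|g|\le u\le m^{O(\kappa)}/|g|$, then Corollary 14, (1), (2) and Proposition 9(a) give $\sup_{\|Y\|_2=1}P_u|\langle Y,g\rangle|^2\prec1/m$. Consequently,
$$\big\|P_u(|g\rangle\langle\hat g|)\big\|\prec m^{-1/2}.\tag{12}$$
The same conclusion holds if $\hat g$ satisfies the condition on $u$.

(a) The product rule, Corollary 14 and Proposition 15 give, in operator norm,
$$\begin{aligned}\Delta V_{a,b}&=-\ell V_{a,b}+2\mathcal C_{a,b}V_{a,b}+O(m^{-1/6}\ell)\\&=-\ell V_{a,b}+2\sum_{g\ \rm main}n(g)|g\rangle\langle\hat g|+O(\theta\ell).\end{aligned}$$
Similarly, using Proposition 9(a) for the cross term,
$$\Delta(|g\rangle\langle\hat g|)=-(|g|+|\hat g|)\,|g\rangle\langle\hat g|+O(\eta\ell).$$
By (11), the positive overlaps cancel in $\Delta f_{a,b}+\ell f_{a,b}$, leaving
$$\Delta f_{a,b}=-\ell f_{a,b}+2\sum_{n(g)\le-\theta\ell}n(g)|g\rangle\langle\hat g|+O(\theta\ell).$$
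In each remaining term, one of $g,\hat g$ has length at least $\ell/2$. Apply (2), using (12) for $u\ge t/2$. The earlier times contribute at most $L^{O(1)}e^{-K}$.

(b) The word $g=1$ has $n(g)=|c|$ and $\hat g=1$. For every other main word, Proposition 7 and (11) give $\max(|g|,|\hat g|)\ge|c|/K$. Thus (12) applies at time $t$. The two formulas follow from (a) and Proposition 15. ∎

**Corollary 17.** *Property 2 holds at length $2n$, in the sense of $\prec$.*

*Proof.* Let $n<\ell\le2n$. Cut $I$ and $J$ into consecutive blocks of length $h=\lceil\rho^3\ell\rceil\le2\rho^3\ell$, allowing the last block of each to be shorter. There are $O(\rho^{-6})$ pairs $\alpha$, and each has $\|\mathcal E_\alpha\|\prec4\theta h$.

Let $(p_\alpha,q_\alpha)$ be the starting vertices of $\alpha$, and put $V_\alpha=V_{p_\alpha,q_\alpha}$. For two pairs $\alpha,\beta$, put $a=p_\alpha^{-1}p_\beta$ and $b=q_\alpha^{-1}q_\beta$. Then
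$$\mathcal E_\alpha\mathcal E_\beta=V_\alpha\,\mathcal E_\alpha^\circ V_{a,b}\,\mathcal E_\beta^\circ V_\beta^*.$$
Call $\alpha,\beta$ distant if $|a|+|b|\ge2h/\rho$. Each $\alpha$ is distant from all but $O(\rho^{-2})$ pairs.

For distant pairs, apply Proposition 11(b) with slow factors $\mathcal E_\alpha^\circ/(4\theta h)$ and $\mathcal E_\beta^\circ/(4\theta h)$ in the norm (10). Take $f=f_{a,b}$, $t=4K/(|a|+|b|)$ and $A=K\theta$. The first hypothesis is Proposition 16(a). For the second, note that (8) also holds for $f_{a,b}$ by Proposition 9(a), and expand both constant factors in singular vectors. We obtain
$$\|\mathcal E_\alpha^\circ f_{a,b}\,\mathcal E_\beta^\circ\|=O(K^3\theta^3h^2).$$

Include in $\mathcal S$ the words $p_\alpha gq_\alpha^{-1}$, for all distant pairs and all $g$ subtracted in $f_{a,b}$. These words have the required form. By the first bound of Proposition 15, $\Pi\mathcal E_\alpha$ annihilates them up to an error $m^{-1/2}\ell$. The same bound lets us insert $\Pi$ between $\mathcal E_\alpha$ and $\mathcal E_\beta$.

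Thus $F_\alpha=\Pi\mathcal E_\alpha\Pi$ satisfies $\|F_\alpha F_\beta\|\prec K^4\theta^3h^2$ for distant pairs. Cotlar–Stein gives
$$\Big\|\sum_\alpha F_\alpha\Big\|=O\big(\rho^{-2}\theta h+\rho^{-6}K^2\theta^{3/2}h\big)=O(\rho\,\theta\ell).$$
Proposition 15 now yields $\|\mathcal E_{I,J}\|\prec2\theta\ell$. ∎

### C. Spread of the Derivative

For self-adjoint operators $W$ on $\mathcal M$ with $W1=0$, define the norm
$$\mathcal N(W)=\|W\|_{(1)}+\theta^{1/4}\|W\|_{(2)}.$$

**Proposition 18.** *Let $c$ be power-free with $1\le|c|\le n$. Put $U=V_{c,c}$ and $t=K^2/|c|$. Taking the supremum over constant operators,*
$$\sup_{\mathcal N(W),\,\mathcal N(W')\le1}\big|P_t\,m^{-2}\operatorname{Tr}(WUW'U^*)\big|\prec K^3.$$

*Proof.* Replacing $W,W'$ by their absolute values, we may assume that they are positive. Write their spectral decompositions as $W=\sum_i\sigma_i|Y_i\rangle\langle Y_i|$ and $W'=\sum_j\sigma_j'|Y_j'\rangle\langle Y_j'|$. Set
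$$N_1=\|W\|_{(1)}\|W'\|_{(1)}\le1,\qquad N_2=\|W\|_{(2)}\|W'\|_{(2)}\le\theta^{-1/2}.$$
All exceptional events below are independent of the choice of $W,W'$.

We must bound $m^{-2}\sum_{i,j}\sigma_i\sigma_j'P_t|\langle Y_i,UY_j'\rangle|^2$. Split each term into its squared mean and its variance under $P_t$. Since $W1=0$, Proposition 16(b) bounds the sum of the squared means by $O(K^2\theta^2)N_2$.

For the variances, use (1) and $\partial_X(UY')=i[G_c,UY']$. Their sum is at most $4tP_t(\Phi+\Phi')$, where
$$\Phi=m^{-2}\sum_{i,j}\sigma_i\sigma_j'\,\mathbb E_X\big|\tau\big(G_c\,(UY_j')\,Y_i^*\big)\big|^2.$$
The term $\Phi'$ is the same expression with $Y_i,Y_j'$ replaced by their adjoints, and it obeys the same estimates.

For any matrix $B$, the map $Z\mapsto G_cBZB^*G_c$ has trace $m^2|\tau(G_cB)|^2$. Therefore $\Phi=\operatorname{Tr}(\mathcal C_{c,c}U\Psi'U^*\Psi)$, where
$$\Psi(Z)=m^{-2}\sum_i\sigma_iY_i^*ZY_i,\qquad\Psi'(Z)=m^{-2}\sum_j\sigma_j'Y_j'ZY_j'^*.$$
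Orthonormality gives $\langle1,\Psi1\rangle=\|W\|_{(1)}$ and $\|\Psi\|_{\rm HS}=\|W\|_{(2)}$, and likewise for $\Psi'$. With $U_0=U-|1\rangle\langle1|$,
$$\Phi=\langle\Psi^*1,\ \mathcal C_{c,c}U\,\Psi'1\rangle+\operatorname{Tr}(\mathcal C_{c,c}U\,\Psi'U_0^*\Psi).$$

By Proposition 16(b), $P_t$ of the first term is $|c|N_1+O(K\theta|c|)N_2$.

The second term has modulus at most $\|\mathcal C_{c,c}\|_{\rm HS}\|\Psi'U_0^*\Psi\|_{\rm HS}$. Expand $\Psi,\Psi'$ in singular vectors and use (1), (8) and Proposition 16(b). This gives
$$P_t\|\Psi'U_0^*\Psi\|_{\rm HS}^2\le N_2^2\sup_{\|Y\|_2=\|Y'\|_2=1}P_t|\langle Y,U_0Y'\rangle|^2=O(K^2\theta^2)N_2^2.$$
By Cauchy–Schwarz and Proposition 9(b), $P_t$ of the second term is $O(K\Lambda^2\theta|c|)N_2$.

The total is $O(K^2N_1+K^3\Lambda^2\theta N_2)$. This is $O(K^2)$, because $\Lambda^2\theta^{1/2}=\Lambda^{-1}$. ∎

**Corollary 19.** *Property 3 holds at length $2n$, in the sense of $\prec$.*

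*Proof.* Let $a$ be power-free with $|a|\le n$. Expand $T_a^*T_a$ over pairs of edges and apply Proposition 8:
$$\|T_a\|_{(4\nu)}^2=\|T_a^*T_a\|_{(2\nu)}\le|a|+2\sum_{I\times J}\|T_I^*T_J\|_{(2\nu)}.\tag{13}$$
For a single pair, the summand is at most $1$.

For a separated rectangle, $T_I^*T_J=T_I^{\circ*}UT_J^\circ$ with $U=V_{c,c}$. Put $W=(T_I^\circ T_I^{\circ*})^\nu$ and $W'=(T_J^\circ T_J^{\circ*})^\nu$. These annihilate $1$ because every $G_w$ is traceless. By Lieb–Thirring,
$$\|T_I^*T_J\|_{(2\nu)}^{2\nu}\le m^{-2}\operatorname{Tr}(WUW'U^*).$$

Let $\lambda=1/(2\nu-1)$. Hölder's inequality gives $\|T\|_{(2\nu)}\le\|T\|_{(2)}^\lambda\|T\|_{(4\nu)}^{1-\lambda}$, and we have $\theta^{1/4}\le\Lambda^{-2\nu\lambda}$. Property 3 and Proposition 9(b) therefore imply
$$\mathcal N(W),\ \mathcal N(W')\prec3(\Lambda^{2-2\lambda}s)^\nu.$$

Normalize $W,W'$ by this bound and use them as the slow factors in Proposition 11(b). Take $f=U\otimes\overline U$, $t=K^2/|c|$ and $A=K^3$. The first hypothesis is Proposition 18. For the second, take constant $W_0,W_0'$ of norm at most one. The trace norm of $m^{-2}W_0'U^*W_0$ is at most $\theta^{-1/2}$. By (8), the required derivative is therefore $\prec2\theta^{-1/2}m^{-1/4}|c|^{1/2}\le A/\sqrt t$.

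We conclude that
$$\|T_I^*T_J\|_{(2\nu)}\prec(9K^5)^{1/(2\nu)}\Lambda^{2-2\lambda}s\le K\Lambda^{2-2\lambda}s.$$
Since $\Lambda^{2\lambda}\ge\rho^{-2}$, the right side of (13) is $\prec(1+2K^2\rho\Lambda^2)|a|\le\Lambda^2|a|$. ∎

Corollaries 14, 17 and 19 restore all three properties with their original thresholds. All derivative orders and iteration counts were bounded in terms of $\nu$ and $\kappa$, so the failure probability grew by a factor of at most $L^C$. This proves Proposition 6, and with it Theorem 1.

## VI. Discussion

### A. Long Repetitions

Theorem 1 does not cover words containing very high powers, and we do not know whether its hypothesis on repetitions can be replaced by a weaker conclusion valid for all words. The precision $m^{-1+\varepsilon}$ does require some restriction. For $k\ge m$ the eigenvalues of $x^k$ are independent and uniform [17], so $\tau(x^k)$ has order $m^{-1/2}$.

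For nested dictionaries, the restriction can be avoided by using two independent copies of each key. At depth $j$, choose between them according to the $j$th bit of the Thue–Morse sequence. That sequence is cube-free, so every path becomes cube-free. Corollary 3 then applies to all trees of depth at most $\exp(m^\gamma)$. The price is that the code of a subtree depends on its level.

### B. Almost Laws

Theorem 1 implies that an almost law of $\mathrm U(m)$ has length greater than $\exp(m^\gamma)$ or contains a power of exponent $\lfloor m^\gamma\rfloor$. This holds even if the word is only required to be near the identity in $\|\cdot\|_2$, on a set of substitutions of measure greater than $\exp(-m^{2\gamma})$.

Together with Proposition 4, this shows that the shortest cube-free almost law of a fixed small accuracy, over an unrestricted alphabet, has length $\exp(m^{\Theta(1)})$.

### C. Size of the Constants

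Our exponent $\gamma$ is very small and $m_0$ is very large. The results give the scaling of depth with block size, but do not predict accuracy at the small block sizes tested in [3]. Proposition 4 shows that $\gamma$ cannot exceed $2$, and the best exponent remains open.

## VII. Conclusion

We proved that products of Haar unitary blocks remain quasi-orthogonal up to length $\exp(m^\gamma)$ for all words without high powers, and that this fails by length $\exp(O(m^2))$. For such words, the block size needed for depth $L$ is $(\log L)^{\Theta(1)}$. At that block size, associative and exactly invertible binding encodes sequences in nearly optimal dimension and supports the decoding of deeply nested dictionaries.

## References

[1] P. Kanerva, "Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors," *Cognitive Computation*, 2009.

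[2] T. Plate, "Holographic reduced representations," *IEEE Trans. Neural Networks*, 1995.

[3] C. Yeung, Z. Zou, S. Jeong, W. Huang, N. D. Bastian, and M. Imani, "Generalized holographic reduced representations," arXiv:2405.09689.

[4] A. Thom, "Convergent sequences in discrete groups," *Canad. Math. Bull.*, 2013.

[5] D. Voiculescu, "Limit laws for random matrices and free products," *Invent. Math.*, 1991.

[6] M. Magee and D. Puder, "Matrix group integrals, surfaces, and mapping class groups I: $\mathrm U(n)$," *Invent. Math.*, 2019.

[7] B. Collins and S. Matsumoto, "Weingarten calculus via orthogonality relations: New applications," *ALEA*, 2017.

[8] C.-F. Chen, J. Garza-Vargas, and R. van Handel, "A new approach to strong convergence II. The classical ensembles," preprint, 2024.

[9] E. Davis, "Finite-order independence: Stability, lifting, and strong convergence," arXiv:2611.41877.

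[10] Z. Chen, "Positive almost laws in every fixed unitary dimension," arXiv:2612.28531.

[11] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, 2013.

[12] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[13] E. Stein, *Harmonic Analysis*, Princeton University Press, 1993, Chapter VII.

[14] R. Bhatia, *Matrix Analysis*, Springer, 1997, Section IX.2.

[15] F.-J. Brandenburg, "Uniformly growing $k$-th power-free homomorphisms," *Theoret. Comput. Sci.*, 1983.

[16] B. Collins, A. Guionnet, and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, 2009.

[17] E. Rains, "High powers of random elements of compact Lie groups," *Probab. Theory Related Fields*, 1997.
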